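# Tight Player-Optimal Regret in Many-to-One Matching Markets with Substitutability and Incentive Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

In a many-to-one matching market, $N$ players learn their preferences over $K$ arms by being matched repeatedly. For responsive arms of total capacity $C$, Kong and Li (2024) give an incentive-compatible algorithm with player-optimal stable regret $O(N\min\{N,K\}C\log T/\Delta^2)$. They leave the substitutable case open. We solve that case and determine how the regret depends on the arms' choice functions. Each substitutable arm $a_j$ has a *congestion* $\kappa_j$, defined by a linear program. A player whose optimal stable arm is $a_j$ can be guaranteed regret $(2+\epsilon)(\kappa_j/\Delta^2+K/\Delta)\log T$, plus a polynomial term independent of $T$. Here $\Delta$ is only the gap below the stable arms, and it need not be known. A responsive arm of capacity $C_j\le N$ has $\kappa_j=N/C_j-1$, so the bound falls as capacity grows. The coefficient $2\kappa_j$ is optimal for every substitutable choice function. Under the law of aggregate demand, which covers responsiveness, misreporting does not improve a player's final arm, with high probability, and adds only $O(\log^2T)$ to its expected cumulative reward.

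## 1 Introduction

Schools admit many students and firms hire many workers. The standard equilibrium notion for such markets is stability (Gale and Shapley 1962; Kelso and Crawford 1982). When one side (the players) must learn its preferences over the other side (the arms) from noisy rewards, finding a stable matching becomes a bandit problem. The strongest stable benchmark is the player-optimal stable matching.

For this benchmark, Kong and Li (2024) propose the AETDA algorithm, which interleaves exploration with deferred acceptance (DA). Their result leaves three questions.

1. Their bound grows with the total capacity, although extra seats should reduce competition. What is the right dependence?
2. For substitutable arms they reach only the player-pessimal matching. Can the player-optimal one be learned, and at what cost?
3. Their incentive guarantee concerns the final arm. Can the cumulative reward of a misreporting player also be controlled?

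We answer these questions with the estimate-then-certify DA (ECDA) algorithm and a matching lower bound. The main point is that, at order $\log T$, a player has to pay for only two things: its own samples of worse arms, and the rounds in which it makes room for a player whom its stable arm would accept. The second cost can be shared among the players at that arm. All other exploration can be arranged to cost the player nothing, including the exploration that shows the matching to be player-*optimal*. Table 1 compares the bounds.

| | Regret bound | Setting |
|---|---|---|
| Zhang et al. (2022); Kong and Li (2023) | $O(K\log T/\Delta^2)$ | one-to-one |
| Kong, Wang and Li (2024) | $O(N^2\log T/\Delta^2+K\log T/\Delta)$ | one-to-one |
| Kong and Li (2024), ETDA | $O(K\log T/\Delta^2)$ | responsive, $N\le K\min_jC_j$ |
| Kong and Li (2024), AETDA | $O(N\min\{N,K\}C\log T/\Delta_{\overline m}^2)$ | responsive, incentive |
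| Kong and Li (2024), ODA | $O(NK\log T/\Delta_{\underline m}^2)$, player-pessimal | substitutable |
| **Theorems 1 and 2** | $(2+\epsilon)\big((N/C_j-1)^+/\Delta_1^2+K/\Delta_1\big)\log T$ | responsive, incentive |
| **Theorem 1** | $(2+\epsilon)\big(\kappa_j/\Delta_1^2+K/\Delta_1\big)\log T$ | substitutable |
| **Theorem 3** (lower bound) | $(2-o(1))\kappa_j\log T/\Delta_1^2$ in the worst case | any substitutable $a_j$ |

*Table 1. Terms independent of $T$ are omitted, and $a_j$ is the player's optimal stable arm. The gaps $\Delta_1\ge\Delta_{\overline m}$ are given in Definition 1. In the first three rows, $\Delta$ is a minimum over more comparisons and is at most $\Delta_{\overline m}$. The gap below the pessimal stable arms is $\Delta_{\underline m}$.*

## 2 Related Work

Liu, Mania and Jordan (2020) began the regret analysis of one-to-one markets. Their player-optimal bound depends on $\Delta_1$ but needs its value. Zhang et al. (2022) and Kong and Li (2023) remove this need at the price of a smaller gap, and Kong, Wang and Li (2024) improve the dependence on $K$. Basu (2025) certifies stability from partial rankings and bounds the player-pessimal regret.

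More is known when all arms have one seat and share one ranking. Sankararaman et al. (2021) prove a lower bound of order $\max\{N/\Delta^2,K/\Delta\}\log T$, and Wang and Li (2024) match it. Our lower bound extends the former's idea that one player's forced exploration displaces another. Xu et al. (2026) describe all attainable asymptotic regret vectors when, in addition, the players have distinct favorites. They use sampling quotas $2/\Delta^2$ and a scheduling linear program. On that class their result is finer than ours.

Many-to-one bandit markets were introduced by Wang et al. (2022) and studied further by Kong and Li (2024) and Zhang and Fang (2024). Li, Wang and Kong (2025) survey the area. We know of no earlier player-optimal bound under substitutability, and of no tight dependence on capacities.

Several of our tools have earlier sources. Guessing cheaply and then verifying appears in Graves and Lai (1997), Karnin (2016) and Jin et al. (2021). Pareto improvements of stable matchings, and the players they cannot help, are studied by Erdil and Ergin (2008), Kesten (2010) and Tang and Yu (2014). Incentives in cumulative reward are considered by Boursier and Perchet (2020) and Liu et al. (2021). Our idle rounds are a form of money burning (Hartline and Roughgarden 2008). Signaling through proposals follows Kong and Li (2023).

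## 3 Setting

We identify players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$ with their indices. Player $i$ has unknown means $\mu_{i,j}\in(0,1]$, distinct across arms, and $\mu_{i,\emptyset}=0$. Arm $j$ strictly ranks the sets of players, and $\mathrm{Ch}_j(P)$ is its best subset of $P$. Therefore

$$\mathrm{Ch}_j(P)\subseteq P'\subseteq P\quad\Longrightarrow\quad \mathrm{Ch}_j(P')=\mathrm{Ch}_j(P).\tag{1}$$

All arms are **substitutable**: if $i\in\mathrm{Ch}_j(P)$ and $i\in P'\subseteq P$, then $i\in\mathrm{Ch}_j(P')$. An arm obeys the **law of aggregate demand** if $P'\subseteq P$ implies $|\mathrm{Ch}_j(P')|\le|\mathrm{Ch}_j(P)|$. A **responsive** arm ranks the players and takes the best proposers up to a capacity $C_j\ge1$. It has both properties. We write $C=\sum_jC_j$.

In each round every player proposes to one arm or abstains, and each arm applies its choice function. An accepted player privately receives a 1-subgaussian reward with mean $\mu_{i,j}$, independently across players and rounds. The others receive zero. The resulting matching $\bar A(t)$ is public. The horizon $T\ge3$ and the choice functions are known, as they are to the AETDA platform.

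A set $P$ is **admissible** at $j$ if $\mathrm{Ch}_j(P)=P$. By substitutability, chosen sets and subsets of admissible sets are admissible. If $\{i\}$ is not admissible at $j$, then $j$ never accepts $i$. We discard these combinations, so a *pair* $(i,j)$ always has $\{i\}$ admissible at $j$. A matching $m$ is **feasible** if every set $m^{-1}(j)$ is admissible. It is **stable** if, in addition, no pair blocks it. A pair $(i,j)$ blocks $m$ if $i$ prefers $j$ to $m_i$ and $i\in\mathrm{Ch}_j(m^{-1}(j)\cup\{i\})$.

A **profile** $\nu$ gives each pair a value in $[0,1]$. It ranks each player's arms by value, with ties broken by index and $\emptyset$ last. Let $\overline m(\nu)$ be its player-optimal stable matching (Lemma 8), and let $\overline m=\overline m(\mu)$. The player-optimal stable regret is

$$\overline R_i(T)=\mathbb E\Big[\sum_{t=1}^T\big(\mu_{i,\overline m_i}-\mu_{i,\bar A_i(t)}\big)\Big].$$

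**Definition 1.** Let $\Delta_{i,j}=\mu_{i,\overline m_i}-\mu_{i,j}$, and let $\Delta_1$ be the smallest positive $\Delta_{i,j}$. Let $\operatorname{gap}(\nu)$ be the minimum of $|\nu_{i,k}-\nu_{i,j}|$ over players $i$ and arms $j\ne k$ with $k$ ranked at or above $\overline m_i(\nu)$. Put $\Delta_{\overline m}=\operatorname{gap}(\mu)$. Empty minima equal 1.

These are $\mathrm{gap}_1$ and $\mathrm{gap}_3$ of Kong and Li (2024).

A **sweep** is a nonempty sequence of feasible matchings that uses each pair exactly once. One of length $D=\max\{N,K\}$ always exists: in round $r$, send player $i$ to the arm $j\equiv i+r\pmod D$ if this gives a pair. When all arms are responsive, we rotate groups of at most $\min_jC_j$ players instead and take $D=\max\{\lceil N/\min_jC_j\rceil,K\}$.

## 4 The Congestion of an Arm

Suppose arm $j$ holds an admissible set $H$. Its **challengers** are

$$E_j(H)=\{e\notin H: e\in\mathrm{Ch}_j(H\cup\{e\})\}.$$

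To confirm stability, each challenger has to sample $j$. We measure how long this keeps the holders away.

**Definition 2.** Let $E=E_j(H)$ and $w\in\mathbb R_{\ge0}^E$. The **load** $\lambda_j(H,w)$ is the least $z\ge0$ for which there are weights $y_P\ge0$, on the admissible sets $P\subseteq H\cup E$ that meet $E$, with

$$\sum_{P\ni e}y_P=w_e\quad(e\in E),\qquad \sum_{P\not\ni h}y_P\le z\quad(h\in H).\tag{2}$$

The **congestion** of arm $j$ is $\kappa_j=\max_H\lambda_j(H,\mathbf 1)$, over admissible $H$.

**Lemma 1.**

(a) Program (2) has an optimal solution with at most $N$ positive weights. Also $\kappa_j\le D$.

(b) Let $H\ne\emptyset$. If nonnegative weights on arbitrary admissible sets satisfy $\sum_{P\ni e}y_P\ge w_e$ for all $e\in E$, then $\sum_{P\not\ni h}y_P\ge\lambda_j(H,w)$ for some $h\in H$. The load is nondecreasing and positively homogeneous in $w$.

(c) For a responsive arm, $\lambda_j(H,w)$ is $0$ if $|H|<C_j$ and is $\sum_ew_e/C_j$ otherwise. Hence $\kappa_j=(N/C_j-1)^+$.

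*Proof.* (a) Singletons give a feasible solution. There are at most $N$ constraints, so a basic optimal solution has at most $N$ positive weights. For $w=\mathbf 1$, intersect with $E$ the sets that a sweep places on $j$, and give each nonempty intersection weight 1. The total weight is at most $D$.

(b) Intersect every set with $H\cup E$. For each over-covered $e$, move the surplus weight from sets $P\ni e$ to $P\setminus\{e\}$. Then drop the sets that miss $E$. This gives a solution of (2) and increases no holder's absence. Monotonicity follows, and homogeneity is immediate.

(c) If $|H|<C_j$, use the sets $H\cup\{e\}$. Otherwise, give weight $w_e/C_j$ to $(H\setminus\{h\})\cup\{e\}$ for every $h$ and $e$. This is optimal: every admissible $P$ has $|H\setminus P|\ge|P\cap E|$, so the absences sum to at least $\sum_ew_e$. If $N\ge C_j$, taking $H$ to be the $C_j$ lowest-ranked players makes all the others challengers. ∎

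**Example 1.** Suppose an arm reserves $c_s\ge1$ seats for the $N_s$ players of each type $s$. Applying the proof of (c) to each type gives $\kappa_j=\max_s(N_s/c_s-1)^+$. A large arm can thus be congested because of one scarce type of seat.

## 5 Estimate-then-Certify DA (ECDA) Algorithm

ECDA first obtains a profile $\nu$ from a number of samples that does not depend on $T$. It then tests the candidate $\overline m(\nu)$ at error level $1/T$. The test has to cover more than stability.

**Example 2.** Arm $a_1$ ranks $\{p_3\}\succ\{p_1,p_2\}\succ\{p_1\}\succ\{p_2\}\succ\emptyset$, with all other sets lower. Arm $a_2$ has one seat and ranks $p_2\succ p_1\succ p_3$. Arm $a_3$ accepts everyone and is every player's last choice. Player $p_2$ likes $a_1$ best, and $p_3$ likes $a_2$ best. If $p_1$ likes $a_2$ best, then $\overline m=(a_3,a_2,a_1)$. If $p_1$ likes $a_1$ best, then $\overline m=(a_1,a_1,a_2)$. Certifying the first matching therefore requires comparing two arms that both reject $p_1$.

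The algorithm has two parameters, $\epsilon\in(0,1]$ and an integer $\tau\ge1$. Put $\beta=2+\epsilon/2$. Epoch $\ell$ uses

$$g=2^{-\ell},\qquad \eta=\frac{\epsilon g}{80},\qquad Q=\frac{20}{\epsilon g^2},$$

$$B_\ell=\frac{64(N+K)^2}{\epsilon g^3},\qquad \delta_\ell=\frac{\epsilon g}{B_\ell},\qquad n_\ell=\Big\lceil\frac8{\eta^2}\log\frac{4NK}{\delta_\ell}\Big\rceil .$$

> **Algorithm 1: ECDA, as run by a platform.** For $\ell=1,2,\dots$:
>
> 1. Play $n_\ell$ sweeps. Each player reports its empirical means from these sweeps, clipped to $[0,1]$ and rounded down to multiples of $\eta/2$. Call the reported profile $\nu$.
> 2. If $\operatorname{gap}(\nu)<g$, start the next epoch.
> 3. Play the schedule of $\nu$, defined below, in order. An entry of weight $x$ is played for $\lceil x\log T\rceil$ rounds. Then play $n_\ell$ more sweeps.
> 4. Each player $i$ computes its empirical means $\bar X_{i,j}$ from line 3 alone. It reports "pass" if $|\bar X_{i,j}-\nu_{i,j}|\le2\eta$ for all its pairs.
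> 5. If all players pass, commit to $\overline m(\nu)$ for the remaining rounds.
>
> The rounds in lines 1 and 3 are *learning rounds*. Before the $s$-th learning round of the whole run, insert $\lceil s/\tau\rceil-1$ *idle rounds*, in which everyone abstains.

**The schedule.** Let $m=\overline m(\nu)$ and $H_j=m^{-1}(j)$. Call a pair $(i,j)$ **superior** if $\nu$ ranks $j$ above $m_i$, and **inferior** if it ranks $j$ below $m_i$. Since $m$ is stable under $\nu$, a challenger of $j$ forms an inferior pair with $j$. An inferior pair has the quota

$$q_{i,j}=\beta/(\nu_{i,m_i}-\nu_{i,j})^2\le Q.$$

It is **closed** once the entries using it have total weight $q_{i,j}$.

For $P$ admissible at $j$, let $m[j,P]$ be the matching that assigns $P$ to $j$, leaves $H_j\setminus P$ unmatched, and keeps every other player as in $m$. It is feasible. An **improvement** is a feasible matching in which each player $i$ either keeps $m_i$ or uses a superior pair. Let $W$ be the set of players moved by at least one improvement, and put $G_j=H_j\setminus W$.

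The schedule is a list of weighted matchings, built in four steps.

- **Step 1 (challengers).** For each arm $j$, solve (2) with $H=H_j$ and $w_e=q_{e,j}$, as in Lemma 1(a). Append $m[j,P]$ with weight $y_P$ whenever $y_P>0$. This closes every challenger pair.
- **Step 2 (possible trades).** Call a feasible matching *live* if it uses no closed pair and matches every player that $m$ matches. While some live matching uses an inferior pair, append it with the smallest weight that closes one of its inferior pairs.
- **Step 3 (compensation).** For each $i\in W$ with $m_i\neq\emptyset$, append an improvement that moves $i$, with weight $2NQ/g$.
- **Step 4 (superior pairs).** For each superior pair $(i,j)$ with $G_j\cup\{i\}$ admissible at $j$, append $m[j,G_j\cup\{i\}]$ with weight $Q$. Finally, append $m$ with weight $Q$.

In Step 2 a player loses reward only while filling its own quotas. Step 4 displaces only players of $W$, and Step 3 has paid them in advance. Only Step 1 imposes an unpaid cost on others.

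**Extension to the decentralized setting.** The platform acts deterministically on the reports, so the players can simulate it once the reports are public. They broadcast in index order. The sender proposes to an arm that accepts it to send a 1 and abstains to send a 0, while everyone else abstains. A player with no such arm has nothing to report. Broadcasts take $O(NK\log(2^\ell/\epsilon))$ rounds in epoch $\ell$ and count as learning rounds.

### 5.1 Theoretical Analysis

For a player with $\overline m_i=j$, define

$$\Gamma_i=\mu_{i,j}\,\lambda_j\Big(\overline m^{-1}(j),\big(\Delta_{e,j}^{-2}\big)_e\Big)+\sum_{k:\Delta_{i,k}>0}\frac1{\Delta_{i,k}}\ \le\ \frac{\kappa_j}{\Delta_1^2}+\frac{K-1}{\Delta_1}.\tag{3}$$

The inequality follows from Lemma 1(b). If $\overline m_i=\emptyset$, put $\Gamma_i=0$.

**Theorem 1.** *With substitutable arms, ECDA guarantees for every player $i$ that*

$$\overline R_i(T)\le\big((2+\epsilon)\Gamma_i+\epsilon\big)\log T+O\Big(NK+\frac{D}{\epsilon^2\Delta_{\overline m}^2}\log\frac{N+K}{\epsilon\Delta_{\overline m}}\Big)+I_\tau .$$

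*Here $I_\tau=0$ if $\tau\ge T$, and in general*

$$I_\tau=O\Big(\frac{(N+K)^4}{(\epsilon\Delta_{\overline m})^6}\cdot\frac{\log^2T}{\tau}\Big).$$

*The decentralized version adds $O(NK\log^2(2/(\epsilon\Delta_{\overline m})))$. All hidden constants are absolute.*

For fixed $\epsilon$ and $\tau\ge\log^2T$, only the first term grows with $T$. This gives the entries of Table 1.

**Corollary 1.**

(a) *With $\epsilon=(\log T)^{-1/7}$ and $\tau=\lceil\log^2T\rceil$, we have $\limsup_T\overline R_i(T)/\log T\le2\Gamma_i$.*

(b) *With $\epsilon=1$ and $\tau=T$, Algorithm 1 has $\overline R_i(T)=O(D\log T/\Delta_{\overline m}^2+NK)$ for every $T$.*

When $N\le C$ we have $D\le C$. Part (b) thus improves the main term of AETDA by a factor of at least $N\min\{N,K\}$ at every horizon. It also recovers the ETDA bound.

Part (a) says more. In a responsive market, the bound for a player at a full arm $j$ is

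$$\frac{2\mu_{i,j}}{C_j}\sum_{e\text{ challenging }j}\frac1{\Delta_{e,j}^2}+\sum_{k:\Delta_{i,k}>0}\frac2{\Delta_{i,k}}.$$

If the arm holds a constant fraction of the market, this is $O(1/\Delta_1^2+K/\Delta_1)$, however large $N$ is and however small the other arms are. If the arm has a free seat, only the second sum remains.

As in Kong and Li (2024), a deviating player may falsify its reports but follows the assigned proposals.

**Theorem 2 (Incentive Compatibility).** *Suppose the arms also obey the law of aggregate demand, and all players except $i$ report honestly. Let $i$ use any reporting strategy, possibly depending on $\mu$ and the whole past.*

(a) *The probability of committing to a matching that gives $i$ an arm better than $\overline m_i$ is at most $1/T$.*

(b) *With the convention $\tau/0=\infty$, the expected total reward of $i$ is at most*

$$T\mu_{i,\overline m_i}+1+\min\Big\{\frac{\tau}{2\mu_{i,\overline m_i}},\sqrt{2\tau T}\Big\}.$$

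Part (a) is the guarantee of AETDA, and it holds for every $\tau$. By part (b) and Theorem 1, the choice $\tau=\lceil\log^2T\rceil$ limits the gain over honest play to $O(\log^2T)$ for every player matched in $\overline m$. Some condition beyond substitutability is needed. In Example 2, $p_1$ improves its final arm by pretending to like $a_1$ best.

**Remark.** AETDA allows a linear gain in cumulative reward. Take three one-seat arms, with $a_1:p_2\succ p_3\succ p_1$ and $a_2:p_1\succ p_3\succ p_2$. Everyone ranks $a_3$ last, $p_1$ and $p_3$ like $a_1$ best, and $p_2$ likes $a_2$ best. Then $\overline m_3=a_3$. If $p_3$ never announces a best arm, the other two settle on their favorites and AETDA deletes none of $p_3$'s arms. Player $p_3$ then cycles through all three arms forever and is always accepted.

The proofs are in Appendices A and B.

## 6 A Matching Lower Bound

In this section rewards are Gaussian with unit variance, and an algorithm may see all of them. Fix the choice functions. An algorithm is **consistent** if, for every $\mu$, every $i$ and every $\alpha>0$, it has $\overline R_i(T)\le T^\alpha$ for all large $T$.

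**Theorem 3.** *Fix an arm $j$, and assume one of the following.*

- *(i) All arms are responsive, with arbitrary rankings and capacities, and $N\le C$.*
- *(ii) $\mathrm{Ch}_j$ is any substitutable choice function, and the other arms are responsive with total capacity at least $N-1$.*

*Let $\Delta\in(0,1/2)$ and $\theta\in(0,1)$.*

(a) *If $\kappa_j>0$, there is an instance with $\Delta_1\ge\Delta_{\overline m}\ge\Delta$ on which every consistent algorithm has*

$$\liminf_{T\to\infty}\ \max_{i:\overline m_i=j}\frac{\overline R_i(T)}{\log T}\ge\frac{2\theta\kappa_j}{\Delta^2}.$$

(b) *If some player $i$ is accepted by every arm whoever else proposes, there is an instance with the same gap bounds and $\overline m_i=j$ on which every consistent algorithm has $\liminf_T\overline R_i(T)/\log T\ge2\theta(K-1)/\Delta$.*

Part (b) is the argument of Lai and Robbins (1985), included to show that both terms in (3) are sharp. By part (a) and Corollary 1(a), the best worst-case coefficient of $\log T$ for the holders of arm $j$, over instances with $\Delta_1\ge\Delta$, lies between

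$$\frac{2\kappa_j}{\Delta^2}\qquad\text{and}\qquad\frac{2\kappa_j}{\Delta^2}+\frac{2(K-1)}\Delta .$$

The lower bound does not assume incentive compatibility, so Theorem 2 comes at no cost in the leading term. The proof is in Appendix C.

## 7 Conclusion

The worst-case cost of competition for a player is governed by the congestion of its own stable arm. ECDA attains this cost with the optimal constant under substitutability, and it is incentive compatible in the sense of Theorem 2.

Three limitations remain. Our optimality is in the worst case over instances with a given gap, rather than instance by instance. The additive terms still depend on $\Delta_{\overline m}$, and they are large when idle rounds are used. Finally, we make no claim of efficient computation for general choice functions. For responsive arms the schedule needs only small linear programs and bipartite matching.

## References

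- Basu, S. 2025. Competing bandits in matching markets via super stability. arXiv:2506.15926.
- Boursier, E.; Perchet, V. 2020. Selfish robustness and equilibria in multi-player bandits. *COLT*.
- Erdil, A.; Ergin, H. 2008. What's the matter with tie-breaking? Improving efficiency in school choice. *American Economic Review* 98.
- Gale, D.; Shapley, L. 1962. College admissions and the stability of marriage. *American Mathematical Monthly* 69.
- Graves, T.; Lai, T. L. 1997. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control and Optimization* 35.
- Hartline, J.; Roughgarden, T. 2008. Optimal mechanism design and money burning. *STOC*.
- Hatfield, J.; Milgrom, P. 2005. Matching with contracts. *American Economic Review* 95.
- Jin, T.; Xu, P.; Xiao, X.; Gu, Q. 2021. Double explore-then-commit: Asymptotic optimality and beyond. *COLT*.
- Karnin, Z. 2016. Verification based solution for structured MAB problems. *NeurIPS*.
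- Kelso, A.; Crawford, V. 1982. Job matching, coalition formation, and gross substitutes. *Econometrica* 50.
- Kesten, O. 2010. School choice with consent. *Quarterly Journal of Economics* 125.
- Kong, F.; Li, S. 2023. Player-optimal stable regret for bandit learning in matching markets. *SODA*.
- Kong, F.; Li, S. 2024. Improved bandits in many-to-one matching markets with incentive compatibility. *AAAI*. arXiv:2401.01528.
- Kong, F.; Wang, Z.; Li, S. 2024. Improved analysis for bandit learning in matching markets. *NeurIPS*.
- Lai, T. L.; Robbins, H. 1985. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.
- Lattimore, T.; Szepesvári, C. 2020. *Bandit Algorithms*. Cambridge University Press.
- Li, S.; Wang, Z.; Kong, F. 2025. A survey on bandit learning in matching markets. *IJCAI*.
- Liu, L. T.; Mania, H.; Jordan, M. I. 2020. Competing bandits in matching markets. *AISTATS*.
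- Liu, L. T.; Ruan, F.; Mania, H.; Jordan, M. I. 2021. Bandit learning in decentralized matching markets. *JMLR* 22.
- Roth, A.; Sotomayor, M. 1990. *Two-Sided Matching*. Cambridge University Press.
- Sankararaman, A.; Basu, S.; Sankararaman, K. A. 2021. Dominate or delete: Decentralized competing bandits in serial dictatorship. *AISTATS*.
- Tang, Q.; Yu, J. 2014. A new perspective on Kesten's school choice with consent idea. *Journal of Economic Theory* 154.
- Wang, Z.; Guo, L.; Yin, J.; Li, S. 2022. Bandit learning in many-to-one matching markets. *CIKM*.
- Wang, Z.; Li, S. 2024. Optimal analysis for bandit learning in matching markets with serial dictatorship. *Theoretical Computer Science*. arXiv:2512.06758.
- Xu, L.; Ma, G.; Weng, P.; Xia, Z. 2026. Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits. arXiv:2609.19963.
- Zhang, Y.; Fang, Z. 2024. Decentralized competing bandits in many-to-one matching markets. *AAMAS*.
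- Zhang, Y.; Wang, S.; Fang, Z. 2022. Matching in multi-arm bandit with collision. *NeurIPS*.

## Appendix A. Regret Analysis of ECDA

### A.1 Proof of Theorem 1

Let the algorithm run past round $T$, and count only the first $T$ rounds. Each round contributes at most 1 to the regret.

A report is *accurate* if all its entries are within $\eta$ of the true means. An epoch is *good* if all reports are accurate and, whenever line 4 is reached, every $\bar X_{i,j}$ is within $\eta$ of $\mu_{i,j}$. Otherwise it is *bad*.

An empirical error of at most $\eta/2$ in line 1 gives an accurate entry. Each mean in lines 1 and 4 uses at least $n_\ell$ fresh samples, and their number is fixed before they are drawn. Lemma 10(a) and a union bound over at most $2NK$ means give

$$\mathbb P(\text{epoch }\ell\text{ is bad}\mid\text{history before it})\le4NKe^{-n_\ell\eta^2/8}\le\delta_\ell.\tag{4}$$

A good epoch that reaches line 3 ends in commitment. Hence at most one good epoch plays a schedule. Splitting the rounds by their role,

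$$\begin{aligned}\overline R_i(T)\le{}&(2+\epsilon)\Gamma_i\log T+4NK&&\text{(schedule of a good epoch, Lemma 4)}\\&+\sum_\ell\delta_\ell B_\ell\log T&&\text{(schedules of bad epochs, Lemma 4 and (4))}\\&+T\cdot\tfrac1T&&\text{(wrong commitment, Lemma 5)}\\&+\mathbb E[\text{sweep, broadcast and idle rounds}].\end{aligned}$$

The second line equals $\epsilon\log T\sum_\ell2^{-\ell}=\epsilon\log T$. Lemma 6 bounds the last line, and the theorem follows. ∎

**Lemma 2.** *If $\|\nu'-\nu\|_\infty\le\eta<\operatorname{gap}(\nu)/2$, then $\overline m(\nu')=\overline m(\nu)$. The two profiles have the same superior and inferior pairs, and $\operatorname{gap}(\nu')\ge\operatorname{gap}(\nu)-2\eta$.*

*Proof.* Each difference in the definition of $\operatorname{gap}(\nu)$ changes by at most $2\eta$ and keeps its sign. So the two rankings of player $i$ agree from the top down to $\overline m_i(\nu)$. DA reads no further under $\nu$, and therefore runs identically under $\nu'$. All three claims follow. ∎

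For the next two lemmas, fix $\nu$ with $\operatorname{gap}(\nu)\ge g$ and use the notation of its schedule. Let $U_i$ consist of $m_i$, if it is an arm, and of all arms $j$ such that $(i,j)$ is superior and $G_j\cup\{i\}$ is admissible at $j$.

A **checked comparison** is a triple $(i,k,j)$ such that $\nu$ ranks $k$ above $j$ for player $i$, and one of the following holds:

- (C1) $k=m_i$ and $(i,j)$ is closed at the end of Step 2;
- (C2) $k,j\in U_i$.

**Lemma 3.** *If a profile $\nu'$ ranks $k$ above $j$ for player $i$ in every checked comparison $(i,k,j)$, then $\overline m(\nu')=m$.*

*Proof.* Let $m'=\overline m(\nu')$ and $H_j'=(m')^{-1}(j)$.

*First, $m$ is stable under $\nu'$.* Only a challenger pair $(i,j)$ could block it. Step 1 closes every such pair, so by (C1) player $i$ prefers $m_i$ to $j$ under $\nu'$.

*Second, $m'$ is an improvement.* Since $m'$ is player-optimal, every player weakly prefers $m'$ to $m$ under $\nu'$. Thus $m'$ matches every player that $m$ matches, and by (C1) it uses no closed pair. It is therefore live at the end of Step 2. Because that step has stopped, $m'$ uses no inferior pair.

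By the definition of $W$, it follows that $G_j\subseteq H'_j$ for every $j$. It also follows that $m'_i\in U_i$ whenever $m'_i$ is an arm. Indeed, if $k=m_i'\ne m_i$, then $(i,k)$ is superior and $G_k\cup\{i\}$ is a subset of the admissible set $H'_k$.

*Third, $m'$ is stable under $\nu$.* Suppose $(i,j)$ blocks it under $\nu$. Then $\nu$ ranks $j$ above $m'_i$, which is at or above $m_i$. So $(i,j)$ is superior. Stability of $m$ under $\nu$ gives $i\notin\mathrm{Ch}_j(H_j\cup\{i\})$, and (1) then gives $\mathrm{Ch}_j(H_j\cup\{i\})=H_j$. By substitutability,

$$G_j\subseteq\mathrm{Ch}_j(G_j\cup\{i\}).$$

Since $(i,j)$ blocks $m'$, we also have $i\in\mathrm{Ch}_j(H_j'\cup\{i\})$. Substitutability and $G_j\subseteq H'_j$ give

$$i\in\mathrm{Ch}_j(G_j\cup\{i\}).$$

Hence $G_j\cup\{i\}$ is admissible, and $j\in U_i$. Now either $m'_i=\emptyset$, or $(i,j,m_i')$ is checked by (C2). In both cases $i$ prefers $j$ to $m_i'$ under $\nu'$. Then $(i,j)$ blocks $m'$ under $\nu'$, a contradiction.

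So, under $\nu$, the matching $m'$ is stable and every player weakly prefers it to the player-optimal stable matching $m$. Therefore $m'=m$. ∎

**Lemma 4.** *The schedule has at most $4NK$ entries and takes at most $B_\ell\log T$ learning rounds. If all reports are accurate, every initial segment of these rounds contributes at most $(2+\epsilon)\Gamma_i\log T+4NK$ to the regret of player $i$.*

*Proof.* Step 1 has at most $NK$ entries, and Step 3 has at most $N$. Each entry of Step 2 closes a new inferior pair, and each entry of Step 4 but the last has its own superior pair. The total is at most $2NK+N+1\le4NK$.

Every entry of Steps 1 and 2 uses an inferior pair, and no quota is exceeded. So Steps 1, 2 and 4 have total weight at most $(NK+1)Q$. Step 3 has weight at most $2N^2Q/g$. The sum is at most $2(N+K)^2Q/g=40(N+K)^2/(\epsilon g^3)$. Rounding adds at most $4NK\le(N+K)^2$ rounds. As $\log T\ge1$, the length bound follows.

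Now let the reports be accurate. By Lemma 2, $m=\overline m$, and $\mu$ has the same superior and inferior pairs as $\nu$. For an inferior pair, put $d=\nu_{i,m_i}-\nu_{i,j}\ge g$. Then $\Delta_{i,j}\le d+2\eta\le(1+\epsilon/40)d$, so

$$q_{i,j}\le\frac{(2+\epsilon/2)(1+\epsilon/40)^2}{\Delta_{i,j}^2}\le\frac{2+\epsilon}{\Delta_{i,j}^2}.\tag{5}$$

A player unmatched in $m$ never has positive regret, so assume $m_i\ne\emptyset$. Rounding costs at most 1 per entry. Apart from this, player $i$ loses reward in only three ways.

1. *It uses an inferior pair $(i,j)$.* This has weight at most $q_{i,j}$. By (5), the loss is at most $(2+\epsilon)\log T/\Delta_{i,j}$.
2. *It is unmatched in Step 1.* This happens only in the entries for its own arm $j=m_i$, with weight at most $\lambda_j(H_j,(q_{e,j})_e)$. By (5) and Lemma 1(b), the loss is at most $(2+\epsilon)\mu_{i,j}\lambda_j(H_j,(\Delta_{e,j}^{-2})_e)\log T$.
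3. *It is unmatched in Step 4.* Then $i\in W$. At most $N$ entries concern its arm, so the loss is at most $NQ\log T$. But Step 3 has already been played in full. It hurts nobody, and it gives $i$ a gain of at least $(g-2\eta)(2NQ/g)\log T\ge NQ\log T$.

The first two losses sum to at most $(2+\epsilon)\Gamma_i\log T$, and the third is cancelled. ∎

**Lemma 5.** *Allow any fixed set of players to report arbitrarily. In each epoch, let $\tilde\mu$ equal $\nu$ on their rows and $\mu$ on the honest rows. The probability of committing in an epoch with $\overline m(\nu)\neq\overline m(\tilde\mu)$ is at most $1/T$.*

*Proof.* Suppose epoch $\ell$ reaches line 3 with $\overline m(\nu)\ne\overline m(\tilde\mu)$. By Lemma 2, some honest report is inaccurate. As in (4), this has probability at most $\delta_\ell$.

Condition on such a history. By Lemma 3, $\tilde\mu$ reverses some checked comparison $(i,k,j)$. Fix one. Its player is honest, because the other rows of $\tilde\mu$ and $\nu$ coincide. Hence $\mu_{i,k}<\mu_{i,j}$.

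Put $d=\nu_{i,k}-\nu_{i,j}\ge g$. Under both (C1) and (C2), the schedule gives $(i,k)$ weight at least $Q\ge20/(\epsilon d^2)$ and gives $(i,j)$ weight at least $\beta/d^2$. So $\bar X_{i,k}-\bar X_{i,j}$ has negative mean and is subgaussian with variance proxy

$$\sigma^2\le\frac{d^2}{2\log T}\Big(\frac\epsilon{10}+\frac1{1+\epsilon/4}\Big)\le\frac{d^2}{2\log T}\Big(1-\frac\epsilon{10}\Big).$$

Player $i$ passes only if this difference is at least $d-4\eta\ge(1-\epsilon/20)d$. By Lemma 10(a), that has probability at most

$$\exp\Big(-\frac{(1-\epsilon/20)^2}{1-\epsilon/10}\log T\Big)\le\frac1T.$$

Summing over epochs gives $\sum_\ell\delta_\ell/T\le1/T$. ∎

**Lemma 6.** *With honest players, the expected numbers of sweep rounds and broadcast rounds are, respectively,*

$$O\Big(\frac{D}{\epsilon^2\Delta_{\overline m}^2}\log\frac{N+K}{\epsilon\Delta_{\overline m}}\Big)\qquad\text{and}\qquad O\Big(NK\log^2\frac2{\epsilon\Delta_{\overline m}}\Big).$$

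*The expected number $I_\tau$ of idle rounds up to time $T$ is bounded as in Theorem 1.*

*Proof.* Let $\ell^*$ be the first epoch with $g\le\Delta_{\overline m}/2$, so that $2^{\ell^*}\le4/\Delta_{\overline m}$. In a good epoch $\ell\ge\ell^*$, Lemma 2 gives $\operatorname{gap}(\nu)\ge2g-2\eta\ge g$, and the algorithm commits.

Let $L$ be the last epoch. Since $\delta_\ell\le2^{-12}$, (4) gives $\mathbb P(L\ge\ell^*+k)\le2^{-12k}$. Every positive nondecreasing $f$ with $f(\ell+1)\le64f(\ell)$ therefore satisfies

$$\mathbb E f(L)\le f(\ell^*)\sum_{k\ge0}2^{-6k}\le2f(\ell^*).\tag{6}$$

The sweeps take at most $\sum_{\ell\le L}2Dn_\ell=O(D4^L\epsilon^{-2}\log(2^L(N+K)/\epsilon))$ rounds. The broadcasts take $O(NK\log^2(2^L/\epsilon))$ rounds. Applying (6) proves the first two bounds.

By these counts and Lemma 4, the total number of learning rounds is $S=O((N+K)^28^L\epsilon^{-3}\log T)$. There are at most $\sum_{s\le S}(s-1)/\tau\le S^2/(2\tau)$ idle rounds. Applying (6) with $f(\ell)=64^\ell$ bounds $I_\tau$. If $\tau\ge T$, none of the first $T$ rounds is idle. ∎

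### A.2 Proof of Corollary 1

For (a), fix the instance. The bound of Theorem 1 is then $2\Gamma_i\log T+O((\log T)^{6/7})$.

For (b), note that $\kappa_j\le D$ and that a player belongs to at most $D$ pairs. Hence $\Gamma_i\le2D/\Delta_{\overline m}^2$. If $T\le NK+\Delta_{\overline m}^{-2}$, use $\overline R_i(T)\le T$. Otherwise $\log((N+K)/\Delta_{\overline m})=O(\log T)$, and Theorem 1 gives the claim. ∎

## Appendix B. Proof of Theorem 2

(a) Apply Lemma 5 with $i$ as the only dishonest player. Except with probability $1/T$, any committed matching is the DA outcome for some ranking of $i$ and the true rankings of all other players. By Lemma 9, it gives $i$ nothing better than $\overline m_i$.

(b) Write $u=\mu_{i,\overline m_i}$, and measure the mean reward of each round relative to $u$. By (a), the rounds after commitment contribute at most 1 in expectation.

Let $S$ be the number of learning rounds up to time $T$. The $s$-th of them and the idle rounds just before it form a block of $\lceil s/\tau\rceil$ rounds. The total mean reward in this block is at most 1. Idle rounds of an unfinished block contribute at most 0. So, on every sample path, the rounds before commitment contribute at most

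$$\sum_{s=1}^S\big(1-u\lceil s/\tau\rceil\big)\le S-\frac{uS^2}{2\tau}\le\min\Big\{\frac\tau{2u},\,S\Big\}.$$

Finally, $T\ge\sum_{s\le S}\lceil s/\tau\rceil\ge S^2/(2\tau)$, so $S\le\sqrt{2\tau T}$. ∎

## Appendix C. Proof of Theorem 3

Fix $\gamma\in(0,1/4)$, and put $b=\Delta+2\gamma<1$ and $J=[1-b,\,1-b+\gamma]$. Let $T_{i,k}$ count the rounds in which $i$ is matched to $k$.

**Part (a).** Let $H$ attain $\kappa_j>0$, and put $E=E_j(H)$. Both sets are nonempty. Let $C'$ be the total capacity of the other arms, and put $Z_e=\mathrm{Ch}_j(H\cup\{e\})$ for $e\in E$. Then

$$C'\ge N-|H|\qquad\text{and}\qquad C'\ge N-|Z_e|\quad(e\in E).\tag{7}$$

In case (i), this holds because Lemma 1(c) forces $|H|=|Z_e|=C_j$. In case (ii), it holds because these sets are nonempty.

By (7), some feasible matching $m$ matches every player and has $m^{-1}(j)=H$. Define $\mu$ as follows.

- A holder $h\in H$ has $\mu_{h,j}=1$ and distinct means in $(0,\gamma)$ at the other arms.
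- A player $i\notin H$ has $\mu_{i,m_i}=1-\gamma$ and distinct means in $J$ at the other arms, with the smallest at $j$.

Every player gets its favorite arm in $m$. Thus $\overline m=m$, the gaps are at least $\Delta$, and no round has negative regret.

Fix $e\in E$ and raise $\mu_{e,j}$ to 1. We claim that the player-optimal stable arm of $e$ becomes $j$. After the first step of DA, arm $j$ holds $Z_e$, which contains $e$. It keeps this set unless a new player proposes to it.

Consider a first such proposer. It lies outside $H\cup\{e\}$, so it ranks $j$ last and has been rejected by every other arm. A responsive arm that has rejected someone stays full. Just before this proposal, the other arms therefore hold $C'$ players, arm $j$ holds $Z_e$, and the proposer is held by no arm. So $N\ge C'+|Z_e|+1$, which contradicts (7). This proves the claim.

Lemma 7 now gives $\mathbb E_\mu T_{e,j}\ge(2-o(1))\log T/b^2$ for every $e\in E$. Let $y_P$ be the expected number of rounds in which arm $j$ accepts exactly the set $P$. These sets are admissible, and $\sum_{P\ni e}y_P=\mathbb E_\mu T_{e,j}$. By Lemma 1(b), some holder is away from $j$ for at least $(2-o(1))\kappa_j\log T/b^2$ rounds in expectation. Each such round costs it at least $1-\gamma$. Hence

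$$\liminf_{T\to\infty}\max_{h\in H}\frac{\overline R_h(T)}{\log T}\ge\frac{2(1-\gamma)\kappa_j}{(\Delta+2\gamma)^2}.$$

A small enough $\gamma$ proves (a).

**Part (b).** Under (i) or (ii), some feasible matching $m$ matches everyone and has $m_i=j$. Give each player mean $1-\gamma$ at its arm in $m$ and distinct means in $J$ elsewhere. Again $\overline m=m$, and the gaps are at least $\Delta$.

Player $i$ is never rejected, so raising any $\mu_{i,k}$ to 1 makes $k$ its stable arm. By Lemma 7,

$$\overline R_i(T)\ge\Delta\sum_{k\ne j}\mathbb E_\mu T_{i,k}\ge\frac{(2-o(1))(K-1)\Delta}{(\Delta+2\gamma)^2}\log T.$$

A small enough $\gamma$ proves (b). ∎

**Lemma 7.** *Suppose $\overline m_i$ is the favorite arm of $i$ and has mean $1-\gamma$, and let $\mu_{i,k}\in J$. Obtain $\mu'$ by raising $\mu_{i,k}$ to 1, and suppose $\overline m_i(\mu')=k$. Then every consistent algorithm has $\liminf_T\mathbb E_\mu T_{i,k}/\log T\ge2/b^2$.*

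*Proof.* Let $\mathcal A=\{T_{i,k}>T/2\}$. In both instances, player $i$ has nonnegative regret in every round. Its total regret is at least $\Delta T\,\mathbb P_\mu(\mathcal A)/2$ under $\mu$, and at least $\gamma T\,\mathbb P_{\mu'}(\mathcal A^c)/2$ under $\mu'$. By consistency and Lemma 10(b), for every $\alpha>0$ and all large $T$,

$$\frac12\exp\Big(-\frac{b^2}2\,\mathbb E_\mu T_{i,k}\Big)\le\mathbb P_\mu(\mathcal A)+\mathbb P_{\mu'}(\mathcal A^c)\le\Big(\frac2\Delta+\frac2\gamma\Big)T^{\alpha-1}.$$

Take logarithms, let $T\to\infty$, and then let $\alpha\to0$. ∎

## Appendix D. Technical Lemmas

In each step of player-proposing DA, every player that is not held proposes to its best arm that has not rejected it, if there is one. Each arm then holds its choice from the held and new proposers and rejects the rest.

**Lemma 8** (Roth and Sotomayor 1990, Chapter 6; Hatfield and Milgrom 2005). *With strict preferences and substitutable arms, player-proposing DA ends in a stable matching that every player weakly prefers to every stable matching.*

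**Lemma 9** (Hatfield and Milgrom 2005, Theorem 11). *If the arms also obey the law of aggregate demand, no player can obtain a better arm from player-proposing DA by submitting a false ranking while all other rankings stay fixed.*

**Lemma 10** (Lattimore and Szepesvári 2020, Chapter 5, Theorem 14.2, and the chain rule of Lemma 15.1).

(a) *If $Y-\mathbb EY$ is subgaussian with variance proxy $\sigma^2$, then $\mathbb P(Y-\mathbb EY\ge x)\le e^{-x^2/(2\sigma^2)}$ for $x\ge0$. The mean of $n$ independent 1-subgaussian samples has proxy $1/n$, and proxies add for sums and differences of independent variables.*

(b) *Suppose two unit-variance Gaussian instances differ only in the mean of the pair $(i,k)$, and by at most $b$. Then, for every algorithm and every event $\mathcal A$ determined by the first $T$ rounds,*

$$\mathbb P_\mu(\mathcal A)+\mathbb P_{\mu'}(\mathcal A^c)\ge\tfrac12\exp\big(-b^2\,\mathbb E_\mu T_{i,k}/2\big).$$
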